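# Dimension-Free Bellman Error Based Feature Generation using Random Projections of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the compressed Bellman error basis functions of Fard et al., obtained by regressing temporal differences on $d$ random projections of the features. On a $k$-sparse space of dimension $D$, their bound has a bias of order $\sqrt{k\log D/d}$ and calls for about $d^3$ samples. For the same estimator, we remove the sparsity assumption and the dependence on $D$, and reduce the sample requirement to nearly linear in $d$. We then show that shrinking the weights by $1-1/i$ before the $i$th regression lowers the bias to order $1/\sqrt{md}$ after $m$ rounds, which the original iteration cannot achieve. Finally, we analyze the whole policy evaluation loop on one reused trajectory. With a small ridge penalty, it is minimax optimal in the sample size, noise level, weight norm and discount factor, even for $d=1$.

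## 1 Introduction

A linear value estimate can be improved by adding a feature that approximates its Bellman error [1]. Fard, Grinberg, Farahmand, Pineau and Precup [2] build such Bellman error basis functions (BEBFs) by ordinary least squares (OLS) in a random $d$-dimensional subspace. Their Theorem 2 concerns one such regression. For $k$-sparse, well-distributed features in $\mathbb R^D$, and a Bellman error that is linear with parameter $w$, they summarize it as
$$\tilde O\Big(\sqrt{k\log D}\,\Big(\frac{\|w\|}{\sqrt d}+\delta_{\max}\sqrt{\frac dn}\Big)\Big)+\tilde O\Big(\frac{d^3}{n}\Big).\tag{1}$$
They expect that $n\approx d^2$ samples should suffice, and they leave open the choice of $d$ and of the number of iterations. Their theorem also fixes the value estimate in advance, whereas their algorithm computes each estimate from the same sample.

We prove two theorems. The first replaces (1), in the same regime, by
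$$O\Big(\frac{\|w\|}{\sqrt{md}}+\delta_{\max}\sqrt{\frac{md}{n}}\Big),\tag{2}$$
once $n$ exceeds $md$ times the forgetting time of the chain and logarithmic factors. The case $m=1$ is exactly the estimator of [2]. Larger $m$ refers to an iteration that differs from theirs by one shrinkage step.

The second theorem bounds the error of the final value estimate when every iteration reuses one trajectory. It prescribes the number of iterations, and we prove a matching minimax lower bound. The main difficulty is that temporal difference updates are not symmetric, so an update in a random subspace can increase the error. We overcome this with a trace inequality that holds for every distribution of subspaces and every discount factor.

## 2 Notations and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_M^2=v^TMv$, and $\preceq$ for the positive semidefinite order. The letters $C,c$ denote positive absolute constants that may change from line to line.

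States lie in a subset $\mathcal X$ of the unit ball of $\mathbb R^D$. No sparsity is assumed. The matrix $X$ has rows $x_1^T,\dots,x_n^T$, and $\rho$ is the stationary distribution. We set
$$\|f\|_\rho^2=\int f^2d\rho,\qquad \|f\|_n^2=\frac1n\sum_{t=1}^nf(x_t)^2,\qquad \Sigma=\int xx^Td\rho,\qquad S=\frac1nX^TX.$$
Both $\Sigma$ and $S$ have trace at most one. The eigenvalues of $S$ are $\mu_1\ge\mu_2\ge\cdots$, and
$$\mathcal I(s)=\log\det(I+sS)\le s.$$

### 2.1 Markov Decision Process and Fast Mixing

A fixed policy $\pi$ induces a Markov chain $(x_t)$ with kernel $T$, started from any distribution, and bounded real rewards $r_t$. Given $x_t$, the pair $(r_t,x_{t+1})$ is independent of the earlier history. The discount factor is $\gamma\in[0,1)$, the value function is $V^\pi$, and $V_{\max}=\sup|V^\pi|$.

We use the mixing condition of [2]. Let $\Gamma_n$ be the upper triangular matrix with unit diagonal and entries
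$$(\Gamma_n)_{ij}=\sup_{x,y}\|T^{j-i}(\cdot|x)-T^{j-i}(\cdot|y)\|_{\rm TV}^{1/2},\qquad i<j.$$
The *forgetting time* $\tau=\sup_n\|\Gamma_n\|^2$ is assumed finite. For a failure probability $\xi\in(0,1)$, put
$$\ell=\log\frac3\xi,\qquad \epsilon_n=\frac{\tau\log^3(3n/\xi)}{n}.$$

### 2.2 Bellman Error Based Feature Generation

The temporal difference (TD) errors of an estimate $V$ are $\delta_t=r_t+\gamma V(x_{t+1})-V(x_t)$. Its Bellman error is $e_V(x)=\mathbb E[\delta_t\mid x_t=x]$. Parr et al. [1] showed that sufficiently accurate approximations of $e_V$ improve the value estimate. The conference version of [2] revises the bound (1), but still works with sparse spaces and projection sizes that grow with $\log D$.

Ghavamzadeh et al. [3] and Li et al. [4] instead run least-squares TD learning (LSTD) in one projected space. Their approximation terms scale as $\|w\|\sqrt{\log n/d}$, and their estimation terms involve the smallest eigenvalue of a Gram matrix. Optimal nonparametric rates are known for regularized kernel LSTD, which solves the full uncompressed system [5, 6]. Our question is whether a sequence of small regressions can be statistically optimal too.

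### 2.3 Random Projections and Incremental Regression

A random projection is a matrix $\Phi\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/d)$ entries, drawn independently of the data. A bias of order $\|w\|/\sqrt d$ without sparsity is known, up to logarithms, for truncated compressed regression on independent samples [7]. It is also known for fixed designs [8], with spectral refinements in [9]. Rudi and Rosasco [10] obtain optimal rates for ridge regression fitted jointly on about $\sqrt n\log n$ random features.

The shrinkage step we use is classical. It appears in Halpern's iteration [11] and in relaxed greedy approximation [12]. The closest result is due to Griebel and Oswald [13], who combine it with random subspaces. They obtain an expected squared error of order $1/m$ for noiseless symmetric problems. We add noise, dependent data, out-of-sample error and the nonsymmetric Bellman equation.

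Randomized iterations for nonsymmetric systems have been studied for coordinate updates [14]. For boosting with randomized linear learners, Tiomoko [15] separates the mean iterate from the variance caused by the randomization. We use the same separation for Theorem 2.

## 3 Anchored Compressed BEBFs

**Algorithm 1.** *Input:* a trajectory $(x_t,r_t)_{t=1}^n$, a discount $\gamma$, integers $m,d\ge1$, and a penalty $\lambda\in[0,1/d]$. Set $w_0=0$. For $i=1,\dots,m$:

1. Shrink the weights: $\tilde w=(1-1/i)\,w_{i-1}$.
2. Draw a fresh random projection $\Phi_i$ and set $A_i=\Phi_i^TS\Phi_i+\lambda I$.
3. Compute $\tilde\delta_t=r_t+\gamma x_{t+1}^T\tilde w-x_t^T\tilde w$, omitting the middle term for $t=n$.
4. Regress: $w_i'=A_i^{-1}\Phi_i^TX^T\tilde\delta/n$.
5. Update: $w_i=\tilde w+\Phi_iw_i'$.

*Output:* $w_m$.

With $\lambda=0$ and no shrinkage, this is the algorithm of [2]. The treatment of the last transition follows pathwise LSTD [16]. Our results cover both OLS ($\lambda=0$) and the choice $\lambda=1/d$. The latter needs no conditioning assumption at all.

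### Finite Sample Analysis

We first consider the task of Theorem 2 in [2], which is to estimate the Bellman error of a fixed $V$.

**Theorem 1.** *Fix an estimate $V$ whose TD errors satisfy $|\delta_t|\le\delta_{\max}$, a vector $w\in\mathbb R^D$, and a number $\kappa\ge1$. Let $h(x)=e_V(x)-x^Tw$. Run Algorithm 1 with discount zero and with $\delta_t$ in place of the rewards. With probability at least $1-\xi$, if $\|A_i^{-1}\|\le\kappa d$ for all $i\le m$, then*
$$\|x^Tw_m-e_V\|_\rho\le\|h\|_\rho+C\sqrt{1+\kappa md\,\epsilon_n}\left[\|w\|\Big(\sqrt{\frac{\ell}{md}}+\frac{\ell}{md}\Big)+\delta_{\max}\sqrt{\frac{J+\ell}{n}}+\|h\|_n\right],$$
*where $J=\min\{md\log(1+\kappa),\ \mathcal I(\kappa md)\}$. For $\lambda=1/d$, the condition on the $A_i$ always holds with $\kappa=1$.*

All proofs are in the appendix. For this one, an energy inequality compares the iteration with the unbiased approximation $\frac1m\sum_i\Phi_i\Phi_i^Tw$. It controls the empirical error and the compressed coefficients together. A one-sided comparison of norms then transfers the bound to $\rho$.

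For $m=1$ and $\lambda=0$, the output is $\Phi(X\Phi)^\dagger\delta$ and the condition reads $\|(X\Phi)^\dagger\|^2\le\kappa d/n$. Thus bounded $\kappa$ is the regime used in [2] to derive (1), and their linearity assumption is $h=0$. In that regime Theorem 1 gives (2), at any fixed confidence, whenever $md\,\epsilon_n\le1$. The factor $\sqrt{k\log D}$ and the term $d^3/n$ disappear, and mixing enters only through the required sample size.

The next theorem covers the full algorithm with the true rewards and discount. We write $\mathbb E_\Phi$ for expectation over the projections.

**Theorem 2.** *Suppose the TD errors of $V^\pi$ are bounded by $\sigma$ in absolute value. Let*
$$s=(1-\gamma)md,\qquad \bar\kappa=\max\Big\{1,\ \tfrac1d\big(\mathbb E_\Phi\|A_1^{-1}\|^{12}\big)^{1/12}\Big\}.$$
*With probability at least $1-\xi$ over the trajectory, the following holds for every $w\in\mathbb R^D$, with $h(x)=V^\pi(x)-x^Tw$:*
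$$\mathbb E_\Phi\|x^Tw_m-V^\pi\|_\rho^2\le2\|h\|_\rho^2+C\bar\kappa^{10}(1+s\epsilon_n)\left[\frac{\|w\|^2+d\|w\|_S^2}{s}+\frac{\sigma^2(\mathcal I(s)+\ell)+V_{\max}^2}{(1-\gamma)^2n}+\frac{\|h\|_n^2}{(1-\gamma)^2}\right].$$
*If $\lambda=1/d$, then $\bar\kappa=1$. For every $\lambda$, including zero, $\bar\kappa\le C/\sum_{j\ge2d+24}\mu_j$.*

To read off a rate, suppose $V^\pi(x)=x^Tw$ with $\|w\|\le w_{\max}$. Take $\lambda=1/d$ and any $d\le w_{\max}^2/V_{\max}^2$, a range that always contains $d=1$. With $m=\lceil w_{\max}\sqrt n/(\sigma d)\rceil$, the bound is at most
$$\frac{C\sigma w_{\max}}{(1-\gamma)\sqrt n}\tag{3}$$
for all $n$ beyond a threshold that does not depend on $D$. Faster rates follow from spectral decay. If $\mu_j=O(j^{-a})$ with $a>1$, then $\mathcal I(s)=O(s^{1/a})$, and $s\asymp n^{a/(a+1)}$ gives squared error $O(n^{-a/(a+1)})$.

The following lemma is the main step in the proof. Its first use will be with $\Pi$ equal to the hat matrix of one compressed regression.

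**Lemma 3.** *Let $\Pi$ be a random symmetric matrix with $0\preceq\Pi\preceq I$ and mean $M$. Let $B=I-\gamma P$, where $\|P\|\le1$. Suppose that matrices $Q_i\succeq0$ and numbers $a_i\ge0$ satisfy $Q_0\preceq a_0M$ and*
$$Q_i\preceq\mathbb E\big[(I-\Pi B)Q_{i-1}(I-\Pi B)^T\big]+a_iM,\qquad 1\le i\le m.$$
*Then*
$$\sum_{i=0}^{m-1}\operatorname{tr}(MBQ_iB^T)\le\frac{1+\gamma}{1-\gamma}\,\operatorname{tr}(M)\sum_{i=0}^ma_i.$$

## 4 Worst-Case Analysis

No method improves on (3) by more than a constant factor.

**Proposition 4.** *Fix $\gamma\in[0,1)$ and $\sigma,w_{\max}>0$. For all sufficiently large $n$ and every estimator $\hat V$, there is a problem with $1$-sparse states, $\tau\le(1-\sqrt\gamma)^{-2}$, $V^\pi(x)=x^Tw$, $\|w\|\le w_{\max}$, and TD errors of $V^\pi$ bounded by $\sigma$, on which*
$$\Pr\Big(\|\hat V-V^\pi\|_\rho^2\ge\frac{c\,\sigma w_{\max}}{(1-\gamma)\sqrt n}\Big)\ge\frac1{16}.$$

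The shrinkage step cannot simply be dropped. Without it the iteration is still stable, but no number of rounds improves its worst-case bias.

**Proposition 5.** *Consider the algorithm of [2], that is, Algorithm 1 with $\lambda=0$ and $\tilde w=w_{i-1}$.*

*(a) On any fixed sample with $\operatorname{rank}X\ge d$, the fitted values $Xw_m$ converge almost surely to the pathwise LSTD solution.*

*(b) For every $m$ and $d$, there is a problem with $\gamma=0$, independent $1$-sparse states and noiseless rewards $x^Tw$ with $\|w\|=1$, such that $\mathbb E\|x^Tw_m-V^\pi\|_\rho^2\ge c/d$ for all sufficiently large $n$.*

## 5 Discussion

Compressed BEBFs need neither sparsity nor projections that grow with the ambient dimension. Once the iteration is anchored, its accuracy is governed mainly by the product $md$, and one-dimensional regressions already attain the minimax rate.

We have not optimized the power of $\bar\kappa$, which matters only when $\lambda<1/d$, or the factor multiplying the misspecification error. For a single OLS step with a rapidly decaying spectrum, the in-sample bias bounds of [9] can be smaller than ours. Our study is theoretical, and we report no experiments.

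# Appendix

We allow total failure probabilities of $C\xi$ in the proofs. Rescaling $\xi$ changes only the absolute constants.

## 6 Concentration Bounds for Mixing Chains and Martingales

We use Samson's inequality [17], in the form stated as Theorem 5 of [2]. If $f:\mathcal X\to[0,1]$, $\hat f=\frac1n\sum_tf(x_t)$ and $\bar f=\mathbb E\hat f$, then
$$\Pr(\bar f-\hat f\ge u)\le\exp\big(-nu^2/(2\tau\bar f)\big).\tag{4}$$
Ziemann and Tu [18] also use Samson's lower tail to compare norms. To avoid any dependence on dimension, we combine it with the Gaussian perturbation argument from margin bounds [19].

**Lemma 6.** *Fix a measurable $z:\mathcal X\to\mathbb R^p$ with $\|z\|\le1$. With probability at least $1-\xi$, for all $\theta\in\mathbb R^p$,*
$$\|\theta^Tz\|_\rho^2\le C\|\theta^Tz\|_n^2+\frac{C\tau\log^2(3n/\xi)}{n}\|\theta\|^2.$$

*Proof.* Since $(\bar f/2+u)^2\ge2\bar fu$, inequality (4) gives $\Pr(\bar f/2-\hat f\ge u)\le e^{-nu/\tau}$. Integrating, $\mathbb E\exp(\frac n{4\tau}(\bar f-2\hat f))\le2$. Also $|\bar f-\rho(f)|\le\frac1n\sum_t(\Gamma_n)_{1t}^2\le\tau/n$. Hence
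$$\mathbb E\exp\Big(\frac n{4\tau}\big(\rho(f)-2\hat f\big)\Big)\le3.\tag{5}$$

Fix $u\in(0,1)$ and put $v=u^2/(2\log 2n)$. Average (5) over the functions $f_\vartheta=\mathbf 1\{|\vartheta^Tz|>2u\}$ with $\vartheta\sim\mathcal N(0,vI)$. Apply Markov's inequality and then the Donsker–Varadhan formula. With probability at least $1-u\xi$, for all unit $\theta$,
$$\mathbb E_{\vartheta\sim\mathcal N(\theta,vI)}\big[\rho(f_\vartheta)-2\hat f_\vartheta\big]\le\frac{4\tau}n\Big(\frac{\log2n}{u^2}+\log\frac3{u\xi}\Big).$$
At each $x$, the event $|(\vartheta-\theta)^Tz(x)|>u$ has probability at most $1/n$. Writing $\rho_n$ for the empirical measure, we obtain
$$\rho(|\theta^Tz|>3u)\le2\rho_n(|\theta^Tz|>u)+\frac3n+\frac{4\tau}n\Big(\frac{\log2n}{u^2}+\log\frac3{u\xi}\Big).$$
Take a union bound over $u_j=2^{-j}$, $1\le j\le\lceil\log_22n\rceil$, and sum with weights $u_j^2$. The claim follows because, for $|y|\le1$,
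$$y^2\le\frac9{4n^2}+36\sum_ju_j^2\mathbf 1\{|y|>3u_j\},\qquad \sum_ju_j^2\mathbf 1\{|y|>u_j\}\le\frac43y^2.\qquad\blacksquare$$

The next statement is Theorem 1 of Abbasi-Yadkori et al. [20], combined with Hoeffding's lemma and Cauchy–Schwarz.

**Lemma 7.** *Let $\eta_t$ be martingale differences, each conditionally supported in an interval of length $2\sigma$. Let $z_t$ be predictable vectors, $S_z=\frac1n\sum_tz_tz_t^T$, and fix $\nu>0$. With probability at least $1-\xi$, for all $\theta$,*
$$\Big|\frac1n\sum_t\eta_t\,\theta^Tz_t\Big|\le\sigma\sqrt{\frac{\log\det(I+S_z/\nu)+2\ell}{n}}\;\|\theta\|_{S_z+\nu I}.$$

We also need one step of an argument of Pinelis [21].

**Lemma 8.** *Let $Y$ be a mean-zero random vector with $\mathbb Ee^{\|Y\|/L}\le2$. For every fixed vector $a$ and $0\le t\le1/L$,*
$$\mathbb E\cosh(t\|a+Y\|)\le e^{t^2L^2}\cosh(t\|a\|).$$

*Proof.* The function $f(y)=\cosh\|y\|$ satisfies $\nabla^2f(y)\preceq f(y)I$ and $f(y+y')\le f(y)e^{\|y'\|}$. Taylor's formula therefore gives
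$$\mathbb Ef(ta+tY)\le f(ta)\big(1+\mathbb E[e^{t\|Y\|}-1-t\|Y\|]\big).$$
Comparing power series, the last expectation is at most $t^2L^2\,\mathbb E[e^{\|Y\|/L}-1]\le t^2L^2$. ∎

## 7 Proof of Theorem 1

If $\lambda=0$ and $\operatorname{rank}X<d$, the condition of the theorem fails. Otherwise every $A_i$ is almost surely invertible.

Consider a run with discount zero on targets $Xw+\varepsilon$, for an arbitrary $\varepsilon\in\mathbb R^n$. Define
$$\zeta=\frac{X^T\varepsilon}n,\qquad u_i=i(w_i-w),\qquad b_i=\Phi_i\Phi_i^Tw-w,\qquad \beta_i=iw_i'-\Phi_i^Tw.$$
The update and the normal equation become
$$u_i=u_{i-1}+b_i+\Phi_i\beta_i,\qquad \Phi_i^TSu_i=i\Phi_i^T\zeta-\lambda(\beta_i+\Phi_i^Tw).$$
Expand $\|u_{i-1}+b_i\|_S^2=\|u_i-\Phi_i\beta_i\|_S^2$, substitute the normal equation, and use $2\beta^T(\beta+y)\ge\|\beta\|^2-\|y\|^2$. This gives the energy inequality
$$\|u_i\|_S^2+\|\beta_i\|_{A_i}^2\le\|u_{i-1}+b_i\|_S^2+\lambda\|\Phi_i^Tw\|^2+2i\,\zeta^T\Phi_i\beta_i.\tag{6}$$
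Put $R_i^2=\|u_i\|_S^2+\sum_{j\le i}\|\beta_j\|_{A_j}^2$ and $\Psi=[\Phi_1,\dots,\Phi_m]$. Let $\beta$ be the stacked vector of the $\beta_i$, and let $b=\sum_ib_i$. Then $u_m=b+\Psi\beta$, and under the condition of the theorem,
$$\|\Psi\beta\|_S\le R_m+\|b\|_S,\qquad \|\beta\|^2\le\kappa dR_m^2.\tag{7}$$

To pass from $S$ to $\Sigma$, let $z(x)=\Psi^Tx/\sqrt m$ and $U=8\log(3n/\xi)$. For fixed $x$, $\|z(x)\|^2$ has the law of $\|x\|^2\chi^2_{md}/(md)$. So $\mathbb E\|z\|^4\le3$ and $\mathbb Ee^{\|z\|^2/4}\le\sqrt2$, and Cauchy–Schwarz gives $\mathbb E[\|z\|^2\mathbf 1\{\|z\|^2>U\}]\le\xi/n$. With probability at least $1-\xi$, therefore,
$$\int\|z\|^2\mathbf 1\{\|z\|^2>U\}\,d\rho\le\frac1n.$$
Condition on $\Psi$ and apply Lemma 6 to $z\mathbf 1\{\|z\|^2\le U\}/\sqrt U$. With probability at least $1-2\xi$, for all $\theta$,
$$\|\Psi\theta\|_\Sigma^2\le C\|\Psi\theta\|_S^2+Cm\epsilon_n\|\theta\|^2.$$
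Together with (7), this yields
$$\|u_m\|_\Sigma\le\|b\|_\Sigma+C\|b\|_S+C\sqrt{1+\kappa md\epsilon_n}\;R_m.\tag{8}$$

The actual targets are $\delta_t=x_t^Tw+\eta_t+h(x_t)$, where $\eta_t=\delta_t-e_V(x_t)$ are martingale differences. The algorithm is linear in its targets. Hence $m(w_m-w)$ is the sum of the vectors $u_m$ from two runs with the same projections:

- the *bias run*, with parameter $w$ and $\varepsilon=0$;
- the *noise run*, with parameter $0$ and $\varepsilon_t=\eta_t+h(x_t)$, in which $b=0$.

Apply (8) to each run, insert Lemmas 9 and 10 below, and divide by $m$. Adding $\|h\|_\rho$ proves the theorem. ∎

### 7.1 Bounding the Bias Terms

**Lemma 9.** *In the bias run, with probability at least $1-2\xi$,*
$$\max\{R_m,\|b\|_S,\|b\|_\Sigma\}\le12m\|w\|\Big(\sqrt{\frac\ell{md}}+\frac\ell{md}\Big).$$

*Proof.* Condition on $X$ and take $\|w\|=1$. By (6), $R_i\le\|a_{i-1}+Y_i\|$, where
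$$a_{i-1}=\Big(S^{1/2}u_{i-1},\ \big(\textstyle\sum_{j<i}\|\beta_j\|_{A_j}^2\big)^{1/2},\ 0\Big),\qquad Y_i=\big(S^{1/2}b_i,\ 0,\ \sqrt\lambda\,\Phi_i^Tw\big).$$
Here $\|a_{i-1}\|=R_{i-1}$, and $Y_i$ is independent of $a_{i-1}$.

Write the columns of $\Phi_i$ as $\omega_l/\sqrt d$. Then $Y_i$ is the sum of the $d$ independent mean-zero vectors
$$Y_{il}=\Big(\tfrac1dS^{1/2}(\omega_l\omega_l^Tw-w),\ 0,\ \sqrt{\lambda/d}\,(\omega_l^Tw)\,e_l\Big).$$
Since $\lambda\le1/d$,
$$d\|Y_{il}\|\le\|\omega_l\|_S|\omega_l^Tw|+1+|\omega_l^Tw|\le\tfrac32+\omega_l^T\big(\tfrac12S+ww^T\big)\omega_l.$$
The matrix on the right has trace at most $3/2$. By Jensen's inequality, $\mathbb Ee^{d\|Y_{il}\|/6}\le e^{1/4}\sqrt2<2$.

Applying Lemma 8 a total of $md$ times, with $L=6/d$, gives $\mathbb E\cosh(tR_m)\le e^{mdt^2L^2}$. Take $t=\min\{1,\sqrt{\ell/(md)}\}/L$. Markov's inequality gives
$$\Pr\big(R_m>2L(\sqrt{md\ell}+\ell)\big)\le2e^{-\ell}.$$
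The same argument applies to the sums $S^{1/2}b$ and $\Sigma^{1/2}b$. ∎

### 7.2 Bounding the Noise Terms

**Lemma 10.** *In the noise run, with probability at least $1-2\xi$, the condition of Theorem 1 implies $R_m\le4m\varsigma$, where $\varsigma=\delta_{\max}\sqrt{(J+3\ell)/n}+\|h\|_n$.*

*Proof.* Let $p=md$, and let $E_j$ be the $j$th elementary symmetric polynomial in the eigenvalues of $S$. A $j\times j$ standard Gaussian matrix has mean squared determinant $j!$. The Cauchy–Binet formula therefore gives
$$\mathbb E_\Phi\det(I+\kappa d\,\Psi^TS\Psi)=\sum_{j=0}^p\kappa^j\binom pj\,j!\,E_j.$$
This is at most $(1+\kappa)^p$, because $j!E_j\le1$. It is also at most $\det(I+\kappa pS)$, because $\binom pjj!\le p^j$. So $\log\det(I+\kappa d\,\Psi^TS\Psi)\le J+\ell$ with probability at least $1-\xi$.

Apply Lemma 7 conditionally on $\Psi$, with $z_t=\Psi^Tx_t$ and $\nu=1/(\kappa d)$. Bound the contribution of $h$ by Cauchy–Schwarz. For all $\theta$,
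$$|\zeta^T\Psi\theta|\le\varsigma\big(\|\Psi\theta\|_S^2+\|\theta\|^2/(\kappa d)\big)^{1/2}.$$
In this run $u_j=\sum_{i\le j}\Phi_i\beta_i$, so $|\zeta^Tu_j|\le\varsigma R_j$. Summing (6), for each $j\le m$,
$$R_j^2\le2\sum_{i=1}^ji\,\zeta^T(u_i-u_{i-1})=2\sum_{i=0}^{j-1}\zeta^T(u_j-u_i)\le4m\varsigma\max_{i\le m}R_i.$$
Maximize over $j$. ∎

## 8 Proof of Theorem 2

Let $P$ be the $n\times n$ shift matrix, with $(Pv)_t=v_{t+1}$ for $t<n$ and $(Pv)_n=0$. Then $\|P\|\le1$. Put
$$B=I-\gamma P,\qquad \hat X=X/\sqrt n,\qquad \hat r=r/\sqrt n,\qquad \zeta=\hat X^T(\hat r-B\hat Xw).$$
The TD errors $\eta_t$ of $V^\pi$ are martingale differences, and
$$r-BXw=\eta+B\,(h(x_t))_{t\le n}-\gamma V^\pi(x_{n+1})e_n.$$
Fix a trajectory on which Lemma 6 holds with $z(x)=x$, and Lemma 7 holds with $z_t=x_t$ and $\nu=1/s$. Such trajectories have probability at least $1-2\xi$. For every $w$ and $q$,
$$|\zeta^Tq|\le\varsigma\|q\|_{S+I/s},\qquad \varsigma=\sigma\sqrt{\frac{\mathcal I(s)+2\ell}n}+2\|h\|_n+\frac{V_{\max}}{\sqrt n}.\tag{9}$$

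For the rest of this section, expectations are over the projections, and we may assume $\bar\kappa<\infty$. Let $G_i=\Phi_iA_i^{-1}\Phi_i^T$, $\bar G=\mathbb EG_i$ and $H=\bar G^{-1}$. In terms of $y_i=iw_i$, the algorithm is
$$y_i=y_{i-1}+G_ig_i,\qquad g_i=\hat X^T(i\hat r-B\hat Xy_{i-1}).\tag{10}$$
Define
$$\Delta^2=\frac{\|w\|_H^2}{(1-\gamma)m}+\frac{\varsigma^2}{(1-\gamma)^2}.$$
Lemma 6, together with Lemmas 12 and 13 below, gives
$$\mathbb E\|w_m-w\|_\Sigma^2=\|\mathbb Ew_m-w\|_\Sigma^2+\operatorname{tr}\big(\Sigma\operatorname{Cov}(w_m)\big)\le C\bar\kappa^{10}(1+s\epsilon_n)\Delta^2.$$
Lemma 11 gives $\|w\|_H^2\le\|w\|_S^2+3\|w\|^2/d$ and the spectral bound on $\bar\kappa$. The triangle inequality completes the proof. ∎

### 8.1 Moments of One Compressed Regression

**Lemma 11.** *Write $G=G_1$. There is a number $1\le K\le C\bar\kappa^4$ such that:*

*(a) $S\preceq H\preceq S+\frac3dI$ and $\bar G\preceq2\bar\kappa d\,I$;*

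*(b) $\operatorname{Cov}(Gg)\preceq\frac Kd\|g\|_{\bar G}^2\,\bar G$ for every fixed $g$;*

*(c) $\bar\kappa\le C/\sum_{j\ge2d+24}\mu_j$.*

*Proof.* (a) We have $a^TGa=\max_\beta\{2a^T\Phi\beta-\|\beta\|_A^2\}$. Choose $\beta=\Phi^Tv$ and use the identity $\mathbb E[\Phi\Phi^TS\Phi\Phi^T]=(1+\frac1d)S+\frac{\operatorname{tr}S}dI$, as in [8]. This gives
$$a^T\bar Ga\ge2a^Tv-\|v\|^2_{S+3I/d}.$$
Maximizing over $v$ shows $\bar G\succeq(S+\frac3dI)^{-1}$.

The hat matrix $\hat XG\hat X^T$ lies between $0$ and $I$, hence so does its mean. Thus $\|\hat X\bar G^{1/2}\|\le1$, which says $S\preceq H$. Finally, $a^T\bar Ga\le\mathbb E[\|A^{-1}\|\|\Phi^Ta\|^2]\le\sqrt3\,\bar\kappa d\|a\|^2$.

(b) Put $\Omega=\sqrt d\,\Phi$ and $W=dA=\Omega^TS\Omega+d\lambda I$, so that $G=\Omega W^{-1}\Omega^T$. Let $\alpha(a)=W^{-1}\Omega^Ta$. Writing $a=Sv+\frac3dv$, we have
$$\|\alpha(a)\|\le\|W^{-1}\|^{1/2}\|v\|_S+\tfrac3d\|W^{-1}\|\,\|\Omega^Tv\|.$$
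By Hölder's inequality, the $L^6$ norm of the right side is at most $C\bar\kappa\|v\|_{S+3I/d}$. By (a), this is at most $C\bar\kappa\|a\|_{\bar G}$. The law of $\alpha(a)$ is rotation invariant in $\mathbb R^d$, so its first coordinate satisfies
$$\|\alpha_1(a)\|_{L^6}\le C\bar\kappa\|a\|_{\bar G}/\sqrt d.$$

Let $G^-$ be defined like $G$ after deleting the first column of $\Omega$ and the first row and column of $W$. Block inversion gives
$$a^T(G-G^-)g=\frac{\alpha_1(a)\alpha_1(g)}{(W^{-1})_{11}}.$$
Moreover $1/(W^{-1})_{11}\le W_{11}$ and $\|W_{11}\|_{L^6}\le C$. The Efron–Stein inequality over the $d$ columns, followed by Hölder's inequality, yields
$$\operatorname{Var}(a^TGg)\le d\,\mathbb E\big[\alpha_1(a)^2\alpha_1(g)^2W_{11}^2\big]\le\frac{C\bar\kappa^4}d\|a\|_{\bar G}^2\|g\|_{\bar G}^2.$$

(c) Let $N=2d+24$ and $t=\frac1N\sum_{j\ge N}\mu_j$, and assume $t>0$. The numbers $\min\{1,\mu_j/t\}$ sum to at least $N$. Indeed, the first $N$ of them suffice if $\mu_N\ge t$, and those with $j\ge N$ suffice otherwise. They therefore dominate a convex combination of indicator vectors of $N$-element sets.

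In an eigenbasis of $S$, it follows that $W/t$ dominates a convex combination of matrices $ZZ^T$, each $Z$ being $d\times N$ standard Gaussian. By convexity,
$$\mathbb E\|W^{-1}\|^{12}\le t^{-12}\,\mathbb E\|Z^\dagger\|^{24}.$$
Proposition 10.4 of [22] states that $\Pr\big(\|Z^\dagger\|\ge\frac{e\sqrt N}{N-d+1}u\big)\le u^{-(N-d+1)}$ for $u\ge1$. Hence $\mathbb E\|Z^\dagger\|^{24}\le(C/N)^{12}$ and $\bar\kappa\le C/(Nt)$. ∎

### 8.2 Bounding the Mean Iterate

Let $F=I-\bar G\hat X^TB\hat X$, $\theta_0=0$, and $\theta_i=\mathbb Ey_i-\mathbb Ey_{i-1}=\bar G\,\mathbb Eg_i$.

**Lemma 12.** *We have $F\bar GF^T\preceq\bar G$ and*
$$\|\mathbb Ew_m-w\|_S^2\le12\bar\kappa\Delta^2,\qquad \|\mathbb Ew_m-w\|^2\le24\bar\kappa^2s\Delta^2,$$
$$\Theta:=\sum_{i=1}^m\|\theta_i\|_H^2\le26\bar\kappa(1-\gamma)m^2\Delta^2.$$

*Proof.* Differencing the expectation of (10) gives $\theta_i=\theta_{i-1}+\bar G\hat X^T(\hat r-B\hat X\theta_{i-1})$. So $q_i=\theta_i-w$ satisfies $q_i=Fq_{i-1}+\bar G\zeta$, or equivalently
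$$(H-S)(q_i-q_{i-1})+Sq_i=\zeta+\gamma\hat X^TP\hat Xq_{i-1}.$$
Take the inner product with $2q_i$. Since $H-S\succeq0$ and $\|P\|\le1$,
$$\|q_i\|_{H-S}^2-\|q_{i-1}\|_{H-S}^2+2\|q_i\|_S^2\le2\zeta^Tq_i+\gamma\|q_i\|_S^2+\gamma\|q_{i-1}\|_S^2.$$
Therefore
$$\|q_i\|_H^2+(1-\gamma)\|q_i\|_S^2\le\|q_{i-1}\|_H^2+2\zeta^Tq_i.\tag{11}$$
The same computation with $\zeta=0$ and arbitrary $q_{i-1}$ shows $\|H^{1/2}FH^{-1/2}\|\le1$, which is the first claim.

Let $R^2=\max_{1\le j\le m}\{\|q_j\|_H^2+(1-\gamma)\sum_{i=1}^j\|q_i\|_S^2\}$. By Lemma 11(a), $\|q_i\|^2\le2\bar\kappa dR^2$. Hence (9) and Cauchy–Schwarz give
$$\sum_{i=1}^m|\zeta^Tq_i|\le\varsigma\sqrt m\Big(\frac{R^2}{1-\gamma}+\frac{2\bar\kappa mdR^2}s\Big)^{1/2}\le\varsigma R\sqrt{\frac{3\bar\kappa m}{1-\gamma}}.$$
Summing (11) and solving the resulting quadratic inequality,
$$R^2\le2\|w\|_H^2+\frac{12\bar\kappa m\varsigma^2}{1-\gamma}\le12\bar\kappa(1-\gamma)m\Delta^2.$$
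The remaining claims follow from $\mathbb Ew_m-w=\frac1m\sum_{i=1}^mq_i$, convexity, and $\|\theta_i\|_H^2\le2\|w\|_H^2+2R^2$. ∎

### 8.3 Bounding the Fluctuation of the Iterates

**Lemma 13.** $\operatorname{Cov}(w_m)\preceq C\bar\kappa^{10}\Delta^2I$.

*Proof.* Let $\Pi_i=\hat XG_i\hat X^T$ and $M=\mathbb E\Pi_i$. Then $0\preceq\Pi_i\preceq I$ and $\operatorname{tr}M\le d$. By (10), the vector $v_i=\hat X(y_i-\mathbb Ey_i)$ satisfies
$$v_i=(I-\Pi_iB)v_{i-1}+\hat X(G_i-\bar G)\,\mathbb Eg_i.$$
The two terms are uncorrelated, because $v_{i-1}$ has mean zero and is independent of $G_i$. Also $\|\mathbb Eg_i\|_{\bar G}=\|\theta_i\|_H$. By Lemma 11(b), the matrices $Q_i=\operatorname{Cov}(v_i)$ meet the hypotheses of Lemma 3 with $a_0=0$ and $a_i=\frac Kd\|\theta_i\|_H^2$. Consequently
$$\sum_{i=1}^m\mathbb E\|g_i\|_{\bar G}^2=\Theta+\sum_{i=0}^{m-1}\operatorname{tr}(MBQ_iB^T)\le\frac{3K\Theta}{1-\gamma}.\tag{12}$$

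Next, condition on $y_{i-1}$ in (10). The law of total covariance and Lemma 11(b) give
$$\operatorname{Cov}(y_i)\preceq F\operatorname{Cov}(y_{i-1})F^T+\frac Kd\,\mathbb E\|g_i\|_{\bar G}^2\;\bar G.$$
Since $F\bar GF^T\preceq\bar G$, induction and (12) yield
$$\operatorname{Cov}(y_m)\preceq\frac{3K^2\Theta}{(1-\gamma)d}\,\bar G\preceq\frac{6\bar\kappa K^2\Theta}{1-\gamma}\,I.$$
Divide by $m^2$ and insert the bound on $\Theta$ from Lemma 12. ∎

## 9 Proofs of the Stability Lemma and the Worst-Case Results

### 9.1 Proof of Lemma 3

Put $Z=\sum_{i=0}^{m-1}Q_i$, $Y=BZB^T$ and $a=\sum_{i=0}^ma_i$. Summing the recursion and discarding $Q_m\succeq0$ gives
$$MYB^{-T}+B^{-1}YM-\mathbb E[\Pi Y\Pi]\preceq aM.$$
Multiply by $Y\succeq0$ and take traces:
$$\operatorname{tr}\big(YMY(B^{-1}+B^{-T})\big)-\mathbb E\operatorname{tr}(Y\Pi Y\Pi)\le a\operatorname{tr}(MY).\tag{13}$$
For every $v$,
$$(1+\gamma)v^TBv-\|Bv\|^2=\gamma\|v\|^2+\gamma(1-\gamma)v^TPv-\gamma^2\|Pv\|^2\ge0.$$
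Hence $B^{-1}+B^{-T}\succeq\frac2{1+\gamma}I$. Since $Y\Pi Y\succeq0$ and $\Pi\preceq I$, we also have $\mathbb E\operatorname{tr}(Y\Pi Y\Pi)\le\operatorname{tr}(YMY)$. Thus (13) implies
$$\frac{1-\gamma}{1+\gamma}\operatorname{tr}(YMY)\le a\operatorname{tr}(MY).$$
By Cauchy–Schwarz, $\operatorname{tr}(MY)^2\le\operatorname{tr}(M)\operatorname{tr}(YMY)$. Combining the last two inequalities gives $\operatorname{tr}(MY)\le\frac{1+\gamma}{1-\gamma}a\operatorname{tr}(M)$. ∎

### 9.2 Proof of Proposition 4

We use Assouad's method. Let $D=\lceil8(1-\gamma)w_{\max}\sqrt n/\sigma\rceil$ and $a=w_{\max}/\sqrt D$. For large $n$ we have $a\le\sigma/4$.

The states are $\pm e_1,\dots,\pm e_D$, and the initial state is uniform. At each step the chain stays in place with probability $\gamma$ and otherwise resamples uniformly. Then $\mathbb E[x_{t+1}|x_t]=\gamma x_t$ and $\|\Gamma_n\|\le\sum_{j\ge0}\gamma^{j/2}$.

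For $w\in\{\pm a\}^D$, let the rewards be conditionally independent given the states, with values $\pm\sigma/2$ and mean $(1-\gamma^2)x_t^Tw$. The Bellman equation gives $V^\pi(x)=x^Tw$, and its TD errors are at most $\sigma/2+2a\le\sigma$ in absolute value.

Flipping one sign of $w$ affects $n/D$ rewards on average. The Kullback–Leibler divergence between the two laws of the sample is therefore at most
$$\frac nD\cdot\frac{16(1-\gamma^2)^2a^2}{\sigma^2}\le1.$$
Draw $w$ uniformly. By Pinsker's inequality, any guess of a given sign is wrong with probability at least $(1-2^{-1/2})/2>1/8$. So for some $w$, with probability at least $1/16$, at least $D/16$ of the guesses $\operatorname{sign}(\hat V(e_j)-\hat V(-e_j))$ are wrong. Each wrong guess contributes at least $a^2/D$ to $\|\hat V-V^\pi\|_\rho^2$. The squared error is then at least $w_{\max}^2/(16D)$. ∎

### 9.3 Proof of Proposition 5

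(a) The pathwise LSTD solution is the unique $v^*\in\operatorname{range}X$ with $X^T(r-Bv^*)=0$. The error $v_i=Xw_i-v^*$ lies in $\operatorname{range}X$ and satisfies $v_i=(I-\Pi_iB)v_{i-1}$.

Since $\operatorname{range}M=\operatorname{range}X$, we have $v_0v_0^T\preceq a_0M$ for some finite $a_0$. Lemma 3, with $Q_i=\mathbb E[v_iv_i^T]$ and $a_i=0$ for $i\ge1$, gives $\sum_{i\ge0}\mathbb E\|Bv_i\|_M^2<\infty$. For nonzero $v\in\operatorname{range}X$ we have $v^TBv>0$, so $Bv\notin\ker M$. Thus $v\mapsto\|Bv\|_M$ is a norm on that space, and $v_i\to0$ almost surely.

(b) Let $p=1/(d+1)$. Take states $e_0,\dots,e_N$, with $N\ge d$, $\rho(e_0)=p$ and $\rho(e_j)=dp/N$ for $j\ge1$. Put $w=e_0$ and $\phi_i=\Phi_i^Te_0$. Let first $n\to\infty$ and then $N\to\infty$. By the law of large numbers, both $\Phi_i^TS\Phi_j$ and $\Phi_i^T\Sigma\Phi_j$ converge almost surely to
$$p\big(\phi_i\phi_j^T+\mathbf 1\{i=j\}I\big),$$
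and $\Phi_i^TSw\to\Phi_i^T\Sigma w=p\phi_i$.

The coefficients $w_1',\dots,w_m'$ are continuous functions of these quantities at the limit, so they converge too. In particular $w_1'\to\phi_1/(1+\|\phi_1\|^2)$. In terms of the limiting coefficients, $\|w_m-w\|_\Sigma^2$ converges to
$$p\Big(1-\sum_{i=1}^m\phi_i^Tw_i'\Big)^2+p\sum_{i=1}^m\|w_i'\|^2\ \ge\ \frac{p\|\phi_1\|^2}{(1+\|\phi_1\|^2)^2}.$$
Since $\|\phi_1\|^2\sim\chi_d^2/d$, the right side has expectation at least $c/d$. Applying Fatou's lemma to each limit proves the claim for a sufficiently large $N$. ∎
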